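\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\mC}{\mathcal{C}}
\newcommand{\es}{\varnothing}
\newcommand{\one}{\mathbf{1}}
\newcommand{\asep}{\alpha_{\mathrm{sep}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf\Large A Necessary and Sufficient Rejection Principle for Sequential Tests of Multiple Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartroff and Song gave two conditions under which a sequential test of $k$ hypotheses controls the familywise error rate (FWER), and asked whether they are necessary. We extend their theorem to a principle that is necessary and sufficient, uses only the specified marginal laws, and permits adaptive sampling and binding acceptances. We then answer their question. With unrestricted dependence and alternatives, every valid procedure is dominated by one that meets their conditions and ignores the streams it has already rejected. If each hypothesis must be tested on its own stream, as in all their applications, the conditions are necessary in the absence of early acceptance but not in general. The loss in level is exactly a factor $k$ in the worst case, and a factor within $1/2$ of $\sqrt k$ for symmetric monotone procedures based on $p$-values. In a normal example the same restriction doubles the required sample size.
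\end{abstract}

\section{Introduction and background}

When several data streams are monitored together, decisions about one stream affect how the others are sampled and tested, and the dependence between streams is seldom known. Direct calculation of the familywise error rate (FWER) is then difficult. \citet[Theorem~2.1]{BS}, extending \citet{GS}, reduced FWER control to a monotonicity condition and a single-step condition on a procedure's rejection function. These conditions give no credit for accepting hypotheses. Bartroff and Song left their necessity open, and suggested looking for efficient procedures among those that satisfy them. Theorem~\ref{thm:exact} below contains their theorem and is an equivalence. The answer to their question turns out to depend on which data a rejection function may use. If it may use everything, necessity is trivial. If it may use only the unrejected streams, necessity holds up to domination when the alternatives are unrestricted (Theorem~\ref{thm:converse}). If it must judge each hypothesis by its own stream and the current lists of decisions, necessity holds for procedures of that form without early acceptance (Theorem~\ref{thm:noacc}) and fails in general. Theorems~\ref{thm:k} and~\ref{thm:sqrt} measure this failure.

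Section~\ref{sec:principle} contains the exact principle and the converse. Section~\ref{sec:apps} uses them to derive a procedure with binding acceptances and to determine the cost of testing each hypothesis on its own stream. Section~\ref{sec:ex} treats two examples, one with two streams and one in which that cost is a first-order loss in sample size. Section~\ref{sec:disc} discusses what remains open.

Converses are well known for closed testing \citep{MPG}, which \citet{GS} showed to be an instance of their principle on the enlarged family of intersection hypotheses. See \citet{GHS} for fixed samples, \citet{FBB} for online testing, and \citet{dH} for evidence that evolves in time. These general converses produce tests or e-processes for the joint law of the data. Reductions to marginal quantities are known for fixed samples: \citet{VWW} use transport duality to represent admissible ways of merging $p$-values, and \citet{SW} obtain a complete class of procedures based on e-values. Our necessity proof follows the duality idea, using the theorem of \citet{Kel}, and adds a step that makes the dual functions computable from the data observed so far. Up to scaling, the resulting objects are nondecreasing e-processes, whose usefulness for combining streams and for multiple testing was shown by \citet{CR} and \citet{TGH1}. The procedures that test each hypothesis on its own stream include those of \citet{HBM}, \citet{BL} and \citet{MB}. A fixed-sample relative of Theorem~\ref{thm:noacc} is the optimality of Holm's procedure among step-down procedures \citep{GoS}. We know of no earlier determination of how much this whole class can lose.

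\section{An exact rejection principle for sequential tests}\label{sec:principle}

There are $k\ge2$ streams $X^{(j)}=(X^{(j)}_1,X^{(j)}_2,\ldots)$, $j\in[k]=\{1,\ldots,k\}$, with observations in Polish spaces. Each has a hypothesis $H^{(j)}$, which we identify with its index. We write $x=(x_1,\ldots,x_k)$ for a value of all the streams and $x_J$ for a subvector. The true hypotheses form the set $T$, and $F=[k]\setminus T$. Throughout, $\alpha\in(0,1)$. Sample sizes are vectors $n\in\{0,1,\ldots\}^k$, ordered coordinatewise. A function of $x$ is \emph{known at $n$} if it depends only on the first $n_j$ observations of each $x_j$.

A \emph{procedure} $\delta$ acts in steps. At each step, as a Borel function of what it has seen, it rejects or accepts some undecided hypotheses, or draws finitely many further observations from streams of its choice. Let $R_\delta(n,x)$ be the set of hypotheses it rejects while its sample sizes are at most $n$. This set is known at $n$ and increases with $n$. The FWER is the probability that it meets $T$ for some $n$.

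A \emph{rejection function} assigns to the rejected set $R$, the accepted set $A$ and the sample sizes $n$ a set $\rho(R,A,n)\subseteq[k]\setminus(R\cup A)$, known at $n$, of hypotheses to reject next. The conditions of \citet{BS} are
\begin{gather}
\rho(R,A,n)\subseteq\rho(R',\es,n)\cup R'\quad\text{whenever }R\subseteq R',\ A\cap R=\es,\tag{M}\label{M}\\
P\bigl(\rho(F,\es,n)\ne\es\text{ for some }n\bigr)\le\alpha.\tag{S}\label{S}
\end{gather}
They prove that these imply FWER $\le\alpha$ when the undecided streams share a sample size taken from a fixed set.

To treat known and unknown dependence together, partition $[k]$ into groups $g$. The parameter $\theta$ specifies $T$ and the joint law $\mu_g$ of the streams in each group. Let $\mC$ be the set of all laws with these marginals. A single group means that the joint law is specified, while singleton groups mean arbitrary dependence. A \emph{charge} for $g$ is a family of nonnegative Borel functions $q_g(n)$ of $x_g$, with $q_g(n)$ known at $n$. Its \emph{cost} is $E_{\mu_g}\sup_n q_g(n)$. We call it \emph{regular} if it depends on $n$ only through $n_g$ and is nondecreasing in $n_g$.

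We use the following duality theorem of \citet[Section~2]{Kel}. If $E$ is an analytic set of values of $x$, for instance a projection of a Borel set, then
\begin{equation}\label{dual}
\sup_{P\in\mC}P(E)=\min\Bigl\{\sum_g\int f_g\,d\mu_g:\ f_g\ge0\text{ Borel},\ \sum_g f_g(x_g)\ge1\text{ on }E\Bigr\}.
\end{equation}
Nonnegativity is only a normalization, since functions with $\sum_gf_g\ge\one_E$ can be made nonnegative by adding constants that sum to zero. Analytic sets are measurable under every completed law, and we allow rejection functions to be measurable in this sense. The $f_g$ in \eqref{dual} depend on entire streams, which the next lemma corrects.

\begin{lemma}\label{lem:charge}
Let $E(n)$ be analytic sets, with $E(n)$ known at $n$. There are regular charges with $\sum_gq_g(n)\ge1$ on $E(n)$ for every $n$, and with total cost $\sup_{P\in\mC}P(\bigcup_nE(n))$.
\end{lemma}

\begin{proof}
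Take minimizers $f_g$ in \eqref{dual} for $\bigcup_nE(n)$. Let $K_{g,n}(x_g,\cdot)$ be a regular conditional law, under $\mu_g$, of the streams in $g$ given their observations up to $n_g$. By keeping the observed part fixed and using a kernel for the rest, we may assume that for every $x_g$ it is carried by the paths agreeing with $x_g$ up to $n_g$. Let $h_g(n)$ be the essential infimum of $f_g$ under this law \citep[a conditional infimum in the sense of][]{BCJ}. It is Borel, because $h_g(n)\ge a$ exactly when $K_{g,n}(x_g,\{f_g<a\})=0$. Moreover $h_g(n)\le f_g$ almost surely under $\mu_g$.

Let $x\in E(n)$ and $\eps>0$. For each $g$ choose $y_g$ agreeing with $x_g$ up to $n_g$ such that $f_g(y_g)\le h_g(n)(x_g)+\eps$. Then $y\in E(n)$, so $\sum_gf_g(y_g)\ge1$. Letting $\eps\to0$ gives $\sum_gh_g(n)\ge1$ at $x$. Now put $q_g(n)=\max_{n'\le n}h_g(n')$. There are countably many $n$, so $q_g$ costs at most $\int f_g\,d\mu_g$. The total cost cannot be smaller than the stated supremum, by Markov's inequality.
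\end{proof}

\begin{theorem}\label{thm:exact}
Fix $\theta$. A procedure $\delta$ has FWER at most $\alpha$ under every $P\in\mC$ if and only if there are charges $q_g$ such that
\begin{enumerate}
\item almost surely under every $P\in\mC$, if the first rejection of a true hypothesis occurs at sample sizes $n$, then
\begin{equation}\label{pay}
\sum_gq_g(n)\ge1;
\end{equation}
\item their total cost satisfies
\begin{equation}\label{cost}
\sum_gE_{\mu_g}\sup_nq_g(n)\le\alpha.
\end{equation}
\end{enumerate}
The charges can be chosen regular, with total cost equal to the supremum of the FWER over $\mC$, and with \eqref{pay} holding for all $x$ and $n$ such that $R_\delta(n,x)\cap T\ne\es$.
\end{theorem}

\begin{proof}
Under condition~1 the indicator of a false rejection is almost surely at most $\sum_g\sup_nq_g(n)$. The expectation of this sum is the same for all $P\in\mC$ and is bounded by \eqref{cost}. For the remaining assertions apply Lemma~\ref{lem:charge} to $E(n)=\{x:R_\delta(n,x)\cap T\ne\es\}$.
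\end{proof}

To recover the theorem of \citet{BS}, take a single group and let $q(n)$ indicate that the procedure reaches $n$ and $\rho(F,\es,n)\ne\es$. Then \eqref{M} with $R'=F$ gives \eqref{pay}, and \eqref{S} gives \eqref{cost}. With a single group the necessity part is immediate. With singleton groups it says that FWER control under arbitrary dependence can always be proved by $k$ calculations, each involving one stream, whatever the sampling and acceptance rules. From now on the groups are singletons, and charges that are not mentioned are zero.

We turn to the necessity of \eqref{M} and \eqref{S} themselves. For any valid $\delta$, the function $\rho(R,A,n)=R_\delta(n,x)\setminus(R\cup A)$ satisfies both, so the question has content only if $\rho$ is restricted. Call $\rho$ \emph{local} if $\rho(R,A,n)$ depends on neither the data nor the sample sizes of the streams in $R$. Then \eqref{S} concerns the true streams alone. Say that $\rho$ \emph{covers} $\delta$ if, for all $x$, $n$ and $R$,
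\begin{equation}\label{cover}
R_\delta(n,x)\not\subseteq R\quad\Longrightarrow\quad\rho(R,\es,n)\ne\es.
\end{equation}
Thus iteration of $\rho$ cannot halt before it has made every rejection that $\delta$ makes with the same data. In particular, under the sampling scheme of \citet{BS}, the procedure that iterates a local covering $\rho$ and accepts nothing early rejects each hypothesis no later than $\delta$ does.

In the \emph{unrestricted model}, each $H^{(j)}$ is a nonempty proper subset of the laws of stream $j$, and every joint law of the streams is possible. We say that $\delta$ has \emph{level $\alpha$} if its FWER is at most $\alpha$ throughout this model. From here on \eqref{M} is required for every $x$.

\begin{theorem}\label{thm:converse}
In the unrestricted model the following are equivalent.
\begin{enumerate}[(i)]
\item The procedure $\delta$ has level $\alpha$.
\item It is covered by a local rejection function that satisfies \eqref{M}, and satisfies \eqref{S} under every law.
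\end{enumerate}
If each $H^{(j)}$ consists of a single law $\mu_j$, they are also equivalent to:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item For each nonempty $J\subseteq[k]$ there are regular charges $q_j^J$, $j\in J$, of total cost at most $\alpha$ under the $\mu_j$, such that $\sum_{j\in J}q^J_j(n)\ge1$ whenever $R_\delta(n,x)$ meets $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $R=F$ in \eqref{cover} shows that (ii) implies (i). Assume (i) and define, at the point $x$,
\begin{multline}\label{star}
\rho^*(R,A,n)=\{j\notin R\cup A:\ j\in R_\delta(n',y)\text{ for some }n',y\\
\text{with }n'_i=n_i\text{ and }y_i=x_i\text{ for all }i\notin R\}.
\end{multline}
This function is local and known at $n$, and the events $\{j\in\rho^*(R,A,n)\}$ are analytic. It covers $\delta$, since we may take $(n',y)=(n,x)$. It satisfies \eqref{M}, since enlarging $R$ only enlarges the set of permitted $(n',y)$.

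Let $P$ be a law with $T\ne\es$. The event in \eqref{S} is $\{X_T\in E\}$, where $E$ is the projection onto the $T$-coordinates of the Borel set on which $\delta$ rejects a member of $T$. By the Jankov--von Neumann theorem \citep[Theorem~18.1]{Kec}, there is a universally measurable map $\psi$ such that $(x_T,\psi(x_T))$ lies in that Borel set for every $x_T\in E$. Extend $\psi$ by a constant off $E$, and let $P'$ be the law of $(X_T,\psi(X_T))$ under $P$. The hypotheses in $T$ remain true under $P'$. Hence $P(X_T\in E)$ is at most the FWER under $P'$, which is at most $\alpha$. This proves (ii).

With simple hypotheses, every coupling of $(\mu_j)_{j\in J}$ extends to a law whose true set is $J$. So (iii) follows from \eqref{S} and Lemma~\ref{lem:charge}, applied to the streams in $J$ and the sets $E(n)=\{\rho^*([k]\setminus J,\es,n)\ne\es\}$. Finally, (iii) implies (i) by Theorem~\ref{thm:exact}.
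\end{proof}

Some assumption on the alternatives is needed here. Suppose stream~3 has only two alternative laws, and one observation identifies its law. Testing $H^{(1)}$ at level $\alpha$ under the first alternative and $H^{(2)}$ under the second controls the FWER. But a local covering function must carry out both tests when $R=\{3\}$.

\section{Applications of the exact principle}\label{sec:apps}

This section is set in the unrestricted model. A \emph{sequential $p$-value} for $H^{(j)}$ is a nonincreasing sequence $p_j(m)\in[0,1]$ of functions of the first $m$ observations of stream $j$, with $\mu(\inf_mp_j(m)\le u)\le u$ for all $u\ge0$ and $\mu\in H^{(j)}$.

\subsection{A procedure with binding acceptances}\label{sec:count}

Put $\lambda=\alpha/4$ and repeat the following steps.
\begin{enumerate}
\item Sample any streams and accept any undecided hypotheses, by any rule. Let $n$ be the resulting sample sizes.
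\item Compute $L=|\{i\in[k]:p_i(n_i)>\lambda\}|$, including the accepted hypotheses in the count.
\item Reject each undecided $j$ with $p_j(n_j)\le\lambda/(1+L)$.
\end{enumerate}
Counting large $p$-values goes back to \citet{SS}, and the second term of the charge below is the bound of \citet{Rug}.

\begin{corollary}\label{cor:count}
The procedure in steps 1--3 has level $\alpha$.
\end{corollary}

\begin{proof}
Let $t=|T|\ge1$. For $j\in T$ put
\[
q_j(n)=\one\{p_j(n_j)\le2\lambda/t\}+(2/t)\,\one\{p_j(n_j)\le\lambda\}.
\]
The total cost is at most $4\lambda=\alpha$. Suppose $j\in T$ is rejected. If $1+L\ge t/2$, the first term of $q_j$ equals~1. Otherwise more than $t/2$ true hypotheses have $p_i(n_i)\le\lambda$, and the second terms sum to at least~1. Theorem~\ref{thm:exact} applies.
\end{proof}

A \emph{two-stage version} accepts every $i$ with $p_i>\lambda$ at one sample size, and at the next rejects every undecided $j$ with $p_j\le\lambda/(1+|A|)$. It has level $\alpha$ because $L\le|A|$. Its rejection function satisfies \eqref{M}, yet the probability in \eqref{S} can be as large as $\min(1,k\alpha/4)$.

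\subsection{Testing each hypothesis on its own stream}\label{sec:sep}

Call $\rho$ \emph{separable} if whether $j\in\rho(R,A,n)$ depends only on $R$, $A$, $n_j$ and the first $n_j$ observations of stream $j$. Every rejection function in \citet{BS} is separable. For $j\notin R$ let
\[
B_j(R)=\{x_j:\ j\in\rho(R,\es,n)\text{ for some }n\}.
\]
Events with probabilities $b_j$ can be coupled so that their union has probability $\min(1,\sum_j b_j)$. Hence \eqref{S} holds under every law exactly when the \emph{Bonferroni sum}
\begin{equation}\label{bonf}
\sup_{R}\ \sup_{\mu_j\in H^{(j)}}\ \sum_{j\notin R}\mu_j(B_j(R))
\end{equation}
is at most $\alpha$. Let $\asep(\delta)$ be the infimum of \eqref{bonf} over all separable $\rho$ that satisfy \eqref{M} and cover $\delta$. It is the level that the separable form of the original principle needs in order to match $\delta$, with a free choice of test statistics, weights and boundaries. Our lower bounds in this section use only the following consequence of \eqref{cover}:
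\begin{equation}\label{first}
\text{if $\delta$ rejects anything at $x$, then $x_i\in B_i(\es)$ for some $i$.}
\end{equation}

A \emph{separable procedure} samples the undecided streams to a common size that runs through a fixed set. At each size it alternates a separable rejection function and an acceptance function that is separable in the same sense, until neither acts. The two-stage procedure above is an example.

\subsubsection{Procedures without early acceptance}

\begin{theorem}\label{thm:noacc}
If a separable procedure $\delta$ has level $\alpha$ and its acceptance function is empty, then $\asep(\delta)\le\alpha$.
\end{theorem}

\begin{proof}
Write $\rho(R,\es,m)$ for the rejection function of $\delta$ at common sample size $m$. Call $(R,m)$ reachable if $\delta$ evaluates $\rho(R,\es,m)$ on some data. Define
\begin{multline*}
\bar\rho(R',A,n)=\{j\notin R'\cup A:\ j\in\rho(R,\es,m)\\
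\text{for some reachable $(R,m)$ with }R\subseteq R',\ m\le n_j\}.
\end{multline*}
This function is separable and satisfies \eqref{M}. Considering the first step at which $\delta$ rejects something outside $R'$ shows that it covers $\delta$.

Suppose $j\in\bar\rho(F,\es,n)$ at $x$, through a pair $(R,m)$ reached on data $y$. Run $\delta$ on $(x_T,y_F)$. The run on $y$ rejects only members of $F$ before it reaches $(R,m)$. By separability the two runs agree until the new one either rejects a member of $T$ or reaches $(R,m)$, where it rejects $j\in T$. In both cases $x_T$ lies in the set $E$ from the proof of Theorem~\ref{thm:converse}, which has probability at most $\alpha$. So $\bar\rho$ satisfies \eqref{S}.
\end{proof}

\subsubsection{General procedures}

Early acceptance changes the answer, because the time of an acceptance carries information from one stream to the others. The next lemma makes this precise.

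\begin{lemma}\label{lem:signal}
Suppose the first observation of stream $i$ is a label $(c_i,u_i)\in\{0,\ldots,k\}\times[N]$, and let $G_1,\ldots,G_k\subseteq[N]^k$. There is a separable procedure that rejects $j$ exactly when $c_1=\cdots=c_k=j$ and $(u_1,\ldots,u_k)\in G_j$.
\end{lemma}

\begin{proof}
Use phases $j=1,\ldots,k$. In phase $j$ list the streams as $i_1,\ldots,i_k$ with $i_k=j$. Index successive sample sizes by the nonempty words of length at most $k$ over $[N]$, in dictionary order. At the word $(v_1,\ldots,v_r)$, hypothesis $i_r$, if undecided, is decided provided that $A=\{i_1,\ldots,i_{r-1}\}$ and its label is $(j,v_r)$. It is rejected if $r=k$ and the vector with $v_l$ in position $i_l$ belongs to $G_j$, and it is accepted otherwise. One more sample size closes the phase, and there all undecided hypotheses are accepted if $A\ne\es$. These rules are separable, and every phase that is run begins with nothing decided.

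If $c_{i_1}=j$, then $i_1$ is decided at the word $(u_{i_1})$. If $i_{r-1}$ is decided at some word and $c_{i_r}=j$, then $i_r$ is decided at the extension of that word by $u_{i_r}$, since this is the first later word of length $r$ ending in $u_{i_r}$. If some $c_{i_r}\ne j$, the chain stops there. Thus the chain reaches $i_k=j$ exactly when all $c_i=j$, and it does so at the word $(u_{i_1},\ldots,u_{i_k})$.
\end{proof}

\begin{theorem}\label{thm:k}
\begin{enumerate}[(a)]
\item Every procedure of level $\alpha$ has $\asep(\delta)\le k\alpha$. For each $\alpha\le1/k$ there are hypotheses and a separable procedure of level $\alpha$ for which equality holds.
\item Let $C_k$ be the least constant that can replace $k$ in (a), for all $\alpha$, when the hypotheses are simple. Then
\[
k/2\le C_k\le\lceil3k/2\rceil/2,
\]
and the lower bound holds already for separable procedures.
\end{enumerate}
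\end{theorem}

\begin{proof}
By a test on stream $j$ we mean an increasing sequence of events $D(m)$, each determined by the first $m$ observations. Unions and intersections of tests are taken termwise.

(a) With $\rho^*$ as in \eqref{star}, let $D_j(n_j)=\{x_j:j\in\rho^*([k]\setminus\{j\},\es,n)\}$. By \eqref{S} this is a test of level $\alpha$ for $H^{(j)}$, and $j\in R_\delta(n,x)$ implies $x_j\in D_j(n_j)$. Rejecting each $j$ according to $D_j$ therefore covers $\delta$, satisfies \eqref{M}, and has Bonferroni sum at most $k\alpha$.

For equality take labels with $N=2$, and let all later observations be constant. Let each $H^{(i)}$ consist of the $k$ laws under which $c_i$ is a fixed element of $[k]$ and $u_i=1$ with probability $\alpha$. Apply Lemma~\ref{lem:signal} with $G_j=\{u_j=1\}$. If $i$ is true, only the fixed hypothesis $c_i$ can be rejected. If that one is true too, this has probability at most $\alpha$. So $\delta$ has level $\alpha$. By \eqref{first}, for each $j$ either $B_j(\es)$ contains the label $(j,1)$, or some other $B_i(\es)$ contains both labels with $c_i=j$. The second case makes \eqref{bonf} at least $1\ge k\alpha$. If the first holds for all $j$, the null laws with $c_j=j$ make it at least $k\alpha$.

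(b) \emph{Upper bound.} Write $|D|$ for the null probability of $\bigcup_mD(m)$. Split the streams into pairs, with one left over if $k$ is odd, and consider the pair $J=\{1,2\}$. Take the charges $q_1,q_2$ of Theorem~\ref{thm:converse}(iii). For $z\in(0,1)$ define tests $W_1=\{q_1\ge z\}$ and $W_2=\{q_2\ge1-z\}$. Whenever $R_\delta(n,x)$ meets $J$, one of $W_1(n_1)$ and $W_2(n_2)$ occurs. Averaging over $z$ shows that $|W_1|+|W_2|\le\alpha$ for some $z$, which we fix.

Test hypothesis~1 by $D_1\cup W_1$. Test hypothesis~2 by $D_2\cap W_2$ if $1\notin R$, and by $D_2$ if $1\in R$. This rule satisfies \eqref{M}. It rejects~1 if $1\in R_\delta(n,x)\setminus R$. If $2\in R_\delta(n,x)\setminus R$, it rejects~2 unless $1\notin R$ and $W_2(n_2)$ fails. In that case $W_1(n_1)$ occurs and it rejects~1. So it satisfies \eqref{cover} for rejections in $J$. Its contribution to \eqref{bonf} is at most $\max(\alpha,a)$, where $a=|D_1\cup W_1|+|D_2\cap W_2|$. Interchanging the streams gives a second rule with a corresponding number $a'$, and
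\[
a+a'=|D_1|+|D_2|+|W_1|+|W_2|\le3\alpha.
\]
One of the two rules thus contributes at most $3\alpha/2$. Treat every pair in this way, and use $D_j$ for a leftover stream $j$.

\emph{Lower bound.} Let $\alpha\le2/k$ and $N\ge k$. Under each null hypothesis give every label in $[k]\times[N]$ probability $\alpha/(2N)$, and put the remaining mass on $(0,1)$. Apply Lemma~\ref{lem:signal} with $G_j=\{\sum_iu_i\le N\}$. With $t=|T|$, give each $i\in T$, once its label is seen, the charge
\[
q_i=\one\{c_i\in T\}\,\frac2t\Bigl(1-\frac{tu_i}{2N}\Bigr)_+ .
\]
At a false rejection $\sum_{i\in T}q_i\ge2-\sum_{i\in T}u_i/N\ge1$. Since $\sum_{u\ge1}(1-tu/(2N))_+\le N/t$, each charge costs at most
\[
t\cdot\frac{\alpha}{2N}\cdot\frac2t\cdot\frac Nt=\frac\alpha t .
\]
By Theorem~\ref{thm:exact}, $\delta$ has level $\alpha$.

Given a covering $\rho$, let $w_{ij}$ be the largest $w\in\{0,\ldots,N\}$ such that $B_i(\es)$ contains the labels $(j,1),\ldots,(j,w)$. If $\sum_i(w_{ij}+1)\le N$, the labels $(j,w_{ij}+1)$, $i\in[k]$, contradict \eqref{first}. Hence $\sum_iw_{ij}>N-k$ for each $j$, and \eqref{bonf} is at least $k(N-k)\alpha/(2N)$. Let $N\to\infty$.
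\end{proof}

The last charge is the familiar proof that twice an average of $p$-values is a $p$-value \citep{Rus}. The constant $k/2$ also occurs in Lov\'asz's bound on the ratio of integral to fractional covers of $k$-partite hypergraphs \citep[see][]{AHK}. Here the example must have a cheap fractional cover for every possible true set, and must be realized by a separable procedure.

\subsubsection{Symmetric procedures based on $p$-values}

A \emph{symmetric rule} is a Borel map $\phi$ from $[0,1]^k$ to subsets of $[k]$ that commutes with permutations and never loses a rejection when $p$-values are lowered. It has level $\alpha$ if its FWER is at most $\alpha$ whenever $P(p_j\le u)\le u$ for all $u\ge0$ and all true $j$. A procedure is \emph{based on} $\phi$ if $R_\delta(n,x)\subseteq\phi(p_1(n_1),\ldots,p_k(n_k))$ for some sequential $p$-values. The procedure of Corollary~\ref{cor:count} is of this kind.

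\begin{theorem}\label{thm:sqrt}
Let $s$ be the least positive integer with $s(s+1)\ge k$. Every procedure based on a symmetric rule of level $\alpha$ has $\asep(\delta)\le s\alpha$. The factor $s$ cannot be replaced by any number smaller than
\[
\kappa=\min_{t\in[k]}\kappa_t,\qquad\kappa_t=\tfrac12(t+k/t-1).
\]
In particular, the best factor is within $1/2$ of $\sqrt k$, and it equals $s$ when $k=s(s+1)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\beta\in(\alpha,1)$. Let $s+1\le k$ hypotheses be true, and set the other $p$-values to~0. With probability $\beta$, draw $U$ uniformly from $[0,\beta/(s+1)]$, give the value $U$ to a true hypothesis chosen at random, and give $\beta-sU$ to the other $s$. Otherwise draw the true $p$-values uniformly from $(\beta,1]$. Each true $p$-value is then uniform on $[0,1]$. Since $\beta>\alpha$, some value $u$ of $U$ leads to no false rejection. Put $v=\beta-su$, so that $u\le v\le\beta$. By symmetry and monotonicity:
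\begin{itemize}
\item[$(\dagger)$] If one of $s+1$ hypotheses has $p$-value at least $u$ and the other $s$ have $p$-values at least $v$, then $\phi$ rejects none of them.
\end{itemize}
Taking a single uniform $p$-value, with the others 0, shows likewise that $\phi$ never rejects $j$ when $p_j>\alpha$.

Let $J=[k]\setminus R$. If $|J|\le s$, put $w_j(R)=\beta$ for $j\in J$. Otherwise put $w_j(R)=v$ for the $s$ smallest indices in $J$, and $w_j(R)=u$ for the rest. Let $\rho$ reject each undecided $j$ with $p_j(n_j)\le w_j(R)$. The levels do not decrease as $R$ grows, so \eqref{M} holds. They sum to at most $s\beta$, because
\[
sv+(k-s)u=s\beta+(k-s-s^2)u\le s\beta .
\]
Suppose $\rho(R,\es,n)=\es$ and $j\in J$. If $|J|\le s$, then $p_j(n_j)>\alpha$. Otherwise $j$ belongs to a set formed by the $s$ smallest indices of $J$ and one more index of $J$, and $(\dagger)$ applies to that set. In both cases $j\notin R_\delta(n,x)$. So $\rho$ covers $\delta$. Let $\beta\downarrow\alpha$.

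\emph{Lower bound.} Let $\alpha\le1/\kappa$. Let stream $j$ consist of a number $p_j\in[0,1]$, uniform under $H^{(j)}$, followed by constants. Let $\delta$ reject the set
\[
\phi(p)=\Bigl\{j:\ \sum_{i=1}^k\max(p_i,p_j)\le\kappa\alpha\Bigr\},
\]
which defines a symmetric rule. With $t=|T|$, give each $i\in T$ the charge $f(p_i)$, where
\[
f(p)=\frac{(\alpha-p)_++(k-t)(\alpha/t-p)_+}{\kappa_t\alpha}.
\]
The function $f$ is nonincreasing and $t\int_0^1f=\alpha$. If $j\in T$ is rejected, then $\sum_{i\in T}p_i+(k-t)p_j\le\kappa_t\alpha$, and so
\[
\sum_{i\in T}f(p_i)\ge\frac{2\kappa_t\alpha-\sum_{i\in T}p_i-(k-t)p_j}{\kappa_t\alpha}\ge1 .
\]
Hence $\phi$ has level $\alpha$. Given a covering $\rho$, let $b_i=\inf([0,1]\setminus B_i(\es))$, with $\inf\es=1$. Then $B_i(\es)$ has null probability at least $b_i$. If $\sum_ib_i<\kappa\alpha$, we can choose $p_i\notin B_i(\es)$ with $\sum_ip_i\le\kappa\alpha$. Then $\phi$ rejects the hypothesis with the smallest $p_i$, contradicting \eqref{first}. Thus $\asep(\delta)\ge\kappa\alpha$.

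Finally, $\kappa\ge\sqrt k-1/2$, and $s(s-1)\le k-1$ gives $s<\sqrt k+1/2$. If $k=s(s+1)$, then $\kappa_t-s=(t-s)(t-s-1)/(2t)\ge0$ for all $t\in[k]$, with equality at $t=s$. So $\kappa=s$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two streams}

Let the first observations $U_1,U_2$ be uniform on $[0,1]$ under the null hypotheses, let later ones be constant, and take $\alpha\le1/2$. At sample size~1 accept $i$ if $U_i>1-\alpha/2$. At sample size~2 reject $j$ if the other hypothesis has been accepted and $U_j\le\alpha$. This separable procedure has level $\alpha$: use the charges $\one\{U_i>1-\alpha/2\}$ when both hypotheses are true, and $\one\{U_j\le\alpha\}$ when only $j$ is.

Let a separable $\rho$ cover it and satisfy \eqref{M}. Then $B_1(\{2\})$ and $B_2(\{1\})$ both contain $[0,\alpha]$. If some $B_i(\es)$ contains $(1-\alpha/2,1]$, then by \eqref{M} one of these two sets has null probability at least $3\alpha/2$. If neither does, \eqref{first} forces both sets $B_i(\es)$ to contain $[0,\alpha]$, and \eqref{bonf} is at least $2\alpha$. Together with Theorem~\ref{thm:k}(b), this gives $C_2=3/2$. So the separable form of the original principle is not necessary even for two simple hypotheses.

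\subsection{Sample sizes for many streams}

The preceding bounds concern domination at every sample point. We now show that the loss also appears in ordinary operating characteristics. Let each stream be i.i.d.\ from $P_0$ if its hypothesis is true and from $P_1$ if it is false, with arbitrary dependence between streams. Assume that $P_0$ and $P_1$ are distinct and equivalent, and that, with $Z=\log(dP_1/dP_0)$, the numbers $I_1=E_1Z$ and $I_0=-E_0Z$ are finite.

Fix $\alpha$ and $c>0$, let $k\to\infty$, and put $m=\lfloor c\log k\rfloor$ and $n=(m,\ldots,m)$. Let $V=|R_\delta(n,X)|/k$ be the fraction of hypotheses rejected within $m$ observations per stream. The procedure may depend on $k$. We evaluate $V$ under the law $Q$ for which all hypotheses are false and the streams are independent.

\begin{theorem}\label{thm:size}
\begin{enumerate}[(a)]
\item If $c>1/(I_0+I_1)$, the procedure of Section~\ref{sec:count} can be implemented so that $V\to1$ in probability. The same holds for its two-stage version.
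\item If $c<1/(I_0+I_1)$, all procedures with FWER at most $\alpha$ in this model satisfy $\limsup Q(V\ge\eps)\le\alpha$ for every $\eps>0$.
\item Suppose the rejections are made by a separable function that satisfies \eqref{M}, and satisfies \eqref{S} throughout this model. If $c<1/\max(I_0,I_1)$, then $V\to0$ in probability, whatever the sampling and acceptance rules. If $c>1/\max(I_0,I_1)$, some such procedure has $V\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Lambda_l=Z_1+\cdots+Z_l$ for the log-likelihood ratio of a stream. In each part $\eta>0$ is a sufficiently small constant.

(a) Let $U_l$ be the upper-tail $p$-value of $\Lambda_l$ under $P_0$, and put $p(l)=\min\{1,\min_{r\le l}r(r+1)U_r\}$. Since $\sum_r1/(r(r+1))=1$, this is a sequential $p$-value. Markov's inequality gives $U_m\le e^{-\Lambda_m}$, so $p(m)\le e^{-m(I_1-\eta)}$ with $P_1$-probability tending to~1.

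Since $E_0e^Z=1$, Chernoff's bound shows that $P_0(\Lambda_m\ge-m(I_0-\eta))$ is exponentially small in $m$. For large $m$, therefore, $p(m)>\lambda$ implies $\Lambda_m<-m(I_0-\eta)$, an event of $P_1$-probability at most $e^{-m(I_0-\eta)}$. Sample all streams to size $m$. Then $E_QL\le ke^{-m(I_0-\eta)}$, and $(1+L)e^{-m(I_1-\eta)}\to0$ in probability. Hence $V\to1$. For the two-stage version, accept at size $m-1$ and apply the same bound to $|A|$.

(b) Put $\gamma=e^{-m(I_0+\eta)}$ and $G=\{\gamma e^{-\Lambda_m}\le1\}$, so that $P_0^m(G)\to1$. Given the data, mark each stream independently with probability $\gamma e^{-\Lambda_m}\one_G$, computed from that stream. Conditionally on the set of marked streams, the first $m$ observations of a marked stream have law at most $P_0^m/P_0^m(G)$. Those of an unmarked stream have law at most $P_1^m/(1-\gamma)$. Take the regular charges of Theorem~\ref{thm:exact} for the parameter under which the marked hypotheses are the true ones. Taking conditional expectations of these charges at $n$ shows that $R_\delta(n,X)$ contains a marked hypothesis with probability at most
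\[
\alpha/\min\{P_0^m(G),1-\gamma\}=\alpha+o(1).
\]

On the other hand, the fraction of streams with $0\le\Lambda_m\le m(I_1+\eta)$ tends to~1 in probability. Each such stream is marked with probability at least $\xi=e^{-m(I_0+I_1+2\eta)}$, and $k\xi\to\infty$. If at least $\eps k/2$ of them are rejected, the conditional probability that no rejected stream is marked is at most $e^{-\eps k\xi/2}\to0$. Therefore $Q(V\ge\eps)\le\alpha+o(1)$.

(c) Define $B_j(R)$ using only sample sizes $n_j\le m$. Every $R$ is a possible set of false hypotheses, so $\sum_{j\notin R}P_0^m(B_j(R))\le\alpha$ for all $R$, as in \eqref{bonf}. Call $R$ closed if $x_j\notin B_j(R)$ for all $j\notin R$. Start from $\es$ and repeatedly add every $i\notin R$ with $x_i\in B_i(R)$. By \eqref{M} the result $R^*$ is the least closed set, and $R_\delta(n,x)\subseteq R^*$.

Let $R^j\subseteq R^*$ be the result of the same iteration when $j$ is never added. It does not depend on $x_j$. If $x_j\notin B_j(R^j)$, then $R^j$ is closed, so $R^j=R^*$ and $j\notin R^*$. Put $w_j=P_0^m(B_j(R^j))$ and $\pi_j=P_1^m(B_j(R^j))$. It follows that $\sum_jw_j\one\{x_j\notin B_j(R^j)\}\le\alpha$. By independence,
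\begin{equation}\label{loo}
\sum_jE_Q[w_j(1-\pi_j)]\le\alpha,\qquad E_QV\le\frac1k\sum_jE_Q\pi_j .
\end{equation}

Let $I=\max(I_0,I_1)$ and $0<\eps\le\alpha$. We claim that, for large $m$, every event $B$ with $w=P_0^m(B)\le\alpha$ and $\pi=P_1^m(B)\ge\eps$ satisfies
\begin{equation}\label{product}
w(1-\pi)\ge e^{-m(I+3\eta)}.
\end{equation}
Let $\nu_a=P_1^a\times P_0^{m-a}$. Take the least $a$ with $\nu_a(B)\ge\eps$, and let $b=\max(a-1,0)$. Then $\nu_b(B^c)\ge1-\alpha$. By the strong law, uniformly in $a,b\le m$,
\begin{align*}
\nu_a\{\log(d\nu_a/d\nu_0)\le aI_1+\eta m\}&\to1,\\
\nu_b\{\log(d\nu_b/d\nu_m)\le(m-b)I_0+\eta m\}&\to1.
\end{align*}
Consequently $w\ge(\eps-o(1))e^{-aI_1-\eta m}$ and $1-\pi\ge(1-\alpha-o(1))e^{-(m-b)I_0-\eta m}$. Since $a+m-b\le m+1$, this proves \eqref{product}.

If $cI<1$, then \eqref{loo} and \eqref{product} give $\sum_jQ(\pi_j\ge\eps)\le\alpha e^{m(I+3\eta)}=o(k)$. Hence $E_QV\le\eps+o(1)$, and $\eps$ is arbitrary. For the last assertion use the $p$-values and bounds from (a). Bonferroni's procedure has $V\to1$ if $cI_1>1$. Testing in a fixed order has $V\to1$ if $cI_0>1$, because then $E_QL\to0$.
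\end{proof}

For normal streams with unit variance and mean $0$ or $\mu$, we have $I_0=I_1=\mu^2/2$. To first order, rejecting most of the hypotheses then takes $(\log k)/\mu^2$ observations per stream. Every procedure certified by the separable form of \eqref{M} and \eqref{S} needs at least twice as many.

\section{Discussion}\label{sec:disc}

Conditions \eqref{pay} and \eqref{cost} characterize sequential FWER control. Applying Lemma~\ref{lem:charge} to acceptances of false hypotheses characterizes control of the type~II FWER in the same way. For the search for efficient procedures proposed by \citet{BS}, our results have two consequences. In the unrestricted model no rejection is lost or delayed by imposing \eqref{M} and \eqref{S} on local rejection functions. Imposing them on separable functions can cost a first-order amount of data.

Covering compares rejections only, so a covering procedure may sample true streams for longer. The necessity statements concern nonrandomized procedures, and they use all couplings of the streams, including those in which one stream anticipates another. Streams that are valid in a common filtration form a smaller model \citep{TGH2}. There our conditions remain sufficient, but we do not claim that they are necessary. Finally, we have determined the constant $C_k$ for simple hypotheses exactly only when $k=2$. Whether $C_k/k$ converges, and to what value in $[1/2,3/4]$, is open.

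\end{document}
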